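\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]
\newcommand{\ab}{{\mathbf a}}
\newcommand{\eb}{{\mathbf e}}
\newcommand{\gb}{{\mathbf g}}
\newcommand{\pb}{{\mathbf p}}
\newcommand{\qb}{{\mathbf q}}
\newcommand{\wb}{{\mathbf w}}
\newcommand{\xb}{{\mathbf x}}
\newcommand{\zb}{{\mathbf z}}
\newcommand{\spark}{{\rm spark}}
\newcommand{\Prob}{{\sf P}}

\begin{document}
\title{A Short Proof of the Subspace Fitting Criterion
for Compressive MUSIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple measurement vector (MMV) problem asks for the common support,
of size $k$, of several sparse vectors, given measurements of rank $r$.
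The subspace fitting criterion of Kim, Lee and Ye picks out the correct
indices of a support estimate that contains at least $k-r+1$ of them.
We prove both directions of this criterion at once, by reading one linear
equation coordinate by coordinate. The proof shows that an index passes
the test exactly when its row of the signal matrix lies outside the span
of the rows that the estimate has missed. It follows that the original
statement is true precisely for signals whose nonzero rows are in general
position, an assumption that its proof uses tacitly. Under that assumption
we also prove the accompanying measurement bounds for subspace S-OMP
without the Mar\v{c}enko--Pastur law, and lower the bound for
$r\gg\log n$ to $(1+\delta)k$.
\end{abstract}

\section{Introduction}

In the multiple measurement vector (MMV) problem, several sparse vectors
are observed through one sensing matrix, and their common support is to be
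found \cite{Feng97,ChenHuo,DaviesEldar}. Let $k$ be the size of the support
and $r$ the rank of the data. When $r=k$, MUSIC solves the problem
\cite{Schmidt,Feng97}. When $r<k$, compressive MUSIC \cite{CSMUSIC} and
subspace-augmented MUSIC \cite{LBJ} take $k-r$ indices from a greedy
algorithm and find the others by a subspace test. Their guarantees require
all $k-r$ greedy choices to be right.

The main theorem of Kim, Lee and Ye \cite[Theorem IV.1]{KLY} weakens this
requirement. If a support estimate contains $k-r+1$ correct indices in
unknown positions, a subspace fitting test locates them. We know of two
proofs. The original one handles wrong indices by a spark argument. For
correct indices it assumes that the data and any $k-r$ correct columns
together span all the correct columns. This is the subspace augmentation
property, which needs a separate proof and a nondegeneracy condition on the
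signal \cite[Section V]{LBJ}. The second proof, by the same authors,
assumes that the nonzero rows of the signal are in general position. It
establishes a criterion for rank deficiency, deduces a rank formula, and
applies the formula in two cases
\cite[Theorem 1, Corollary 2, Theorem 3]{KLYnoise}.

The main contribution of this paper is a proof in a few lines that needs
neither subspace augmentation nor a rank formula. Both earlier proofs use
the standard fact that a sufficiently sparse null vector is zero. We apply
this fact at the start, as an equivalence. It removes the sensing matrix
from the problem, and the remaining linear system answers the question for
correct and wrong indices together. The generalized MUSIC criterion of
\cite{CSMUSIC} is another special case.

One qualification is unavoidable. The statement printed in \cite{KLY} omits
general position, and in that form it is false
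(Example~\ref{ex}). We determine the outcome of the test for every signal.
We deduce the printed conclusion under general position, and show that it
fails for every other signal unless it is vacuous.

We also revisit the measurement bounds for the greedy step
\cite[Theorem III.2]{KLY}, where one chi-squared variable replaces the
comparison of Mar\v{c}enko--Pastur integrals and gives a better constant.
The noisy, information theoretic results of \cite[Section V]{KLY} are not
treated here.

\section{Problem Formulation and Preliminaries}

We write $\xb^i$ for row $i$ of $X$ and $\ab_j$ for column $j$ of $A$.
For an index set $J$, the matrices $X^J$ and $A_J$ consist of the rows and
the columns indexed by $J$. The range of $A$ is $R(A)$, its transpose is
$A^*$, and $\eb_j$ is a standard basis vector. The orthogonal projections
onto a subspace $W$ and its complement are $P_W$ and $P_W^\perp$. Finally,
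$\spark(A)$ is the least size of a linearly dependent set of columns
of $A$.

\begin{definition}[Canonical MMV model \cite{CSMUSIC}]
The data are $A\in\mathbb{R}^{m\times n}$ and $B=AX$, where
$X\in\mathbb{R}^{n\times r}$ and ${\rm rank}(B)=r$. The support of $X$ is
$S=\{i:\xb^i\neq0\}$, and $k=|S|$.
\end{definition}

As in \cite[Theorem IV.1]{KLY}, we take $r<k<m<n$.

\begin{definition}
The nonzero rows of $X$ are in \emph{general position} if any $r$ or fewer
of them are linearly independent.
\end{definition}

This condition is called row-nondegeneracy in \cite{LBJ}.

\section{Compressive MUSIC}

Compressive MUSIC completes a correct partial support by the following
generalized MUSIC criterion. We do not assume it, and will recover it in
Section~\ref{sec:main}.

\begin{theorem}[\cite{CSMUSIC,LBJ,KLYnoise}]\label{thm:music}
Suppose that $\spark(A)>k+1$ and that the nonzero rows of $X$ are in general
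position. Let $J\subset S$ with $|J|=k-r$. Then an index $j\notin J$ belongs
to $S$ if and only if $\ab_j\in R([B~A_J])$.
\end{theorem}

The partial support can be sought by subspace simultaneous orthogonal
matching pursuit (subspace S-OMP) \cite{DaviesEldar,LBJ}.
\begin{itemize}
\item Step 1: Start from $I_0=\emptyset$ and $t=0$.
\item Step 2: Put $P_t=P^\perp_{R(A_{I_t})}$ and $W_t=R(P_tB)$.
\item Step 3: Form $I_{t+1}$ by adding to $I_t$ the first index $j$ that
maximizes the score $\|P_{W_t}\ab_j\|^2$.
\item Step 4: Increase $t$. Stop if $t=k-r$, and otherwise go to Step 2.
\end{itemize}

\begin{theorem}\label{thm:somp}
Let $A$ have i.i.d.\ $\mathcal{N}(0,1/m)$ entries, and let $X$ be
deterministic with nonzero rows in general position. Fix $\delta>0$. Then
$\Prob\{I_{k-r}\subset S\}\to1$ as $n\to\infty$ in each of these cases:
\begin{itemize}
\item[1.] $r$ is fixed, $n-k\to\infty$, and
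$$m\geq 2(1+\delta)\,\frac{k\log(n-k)}{r};$$
\item[2.] $(\log n)/r\to0$ and $m\geq(1+\delta)k$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix A.
\end{IEEEproof}

The first bound is that of \cite[Theorem III.2]{KLY}. In the second case,
that theorem asks for $m>k(1+\delta)^2[2-F(\alpha)]^2$, where
$\alpha=\lim r/k$ and $F(\alpha)\in[0,1]$ is a truncated mean of the
Mar\v{c}enko--Pastur law. Thus a factor of up to four is saved. The proof in
\cite{KLY} also works with convergence in probability as $n-k\to\infty$, and
it uses general position when it takes $\dim W_t=r$ at every step. Bounds of
order $k(1+(\log n)/r)$ for rank aware pursuits were obtained by Blanchard
and Davies \cite{BD}. For $r=1$, the constant $2$ is due to Fletcher and
Rangan \cite{FR}.

\section{Partial Support Selection}\label{sec:main}

Suppose now that some algorithm has returned an estimate $I$ of $S$, which
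may contain wrong indices. The subspace fitting test of \cite{KLY} keeps
those $j\in I$ for which
$$\zeta(j):=\big\|P^\perp_{R([B~A_{I\setminus\{j\}}])}\ab_j\big\|^2$$
is zero. The next theorem says which indices these are, with no assumption
on the rows of $X$.

\begin{theorem}\label{thm:main}
If the columns of $A_{S\cup I}$ are linearly independent, then for every
$j\in I$,
$$\zeta(j)=0\quad\Longleftrightarrow\quad
\xb^j\notin{\rm span}\{\xb^i:i\in S\setminus I\}.$$
\end{theorem}
\begin{IEEEproof}
By definition, $\zeta(j)=0$ means that $A\eb_j=A(X\pb+\qb)$ for some
$\pb\in\mathbb{R}^r$ and some $\qb\in\mathbb{R}^n$ supported in
$I\setminus\{j\}$. Since $A$ is injective on vectors supported in $S\cup I$,
this equation is equivalent to
$$\eb_j=X\pb+\qb.$$
The coordinates in $I\setminus\{j\}$ only determine $\qb$, and those outside
$S\cup I$ read $0=0$. The others read
$$\xb^j\pb=1,\qquad \xb^i\pb=0\quad(i\in S\setminus I).$$
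Such a $\pb$ exists exactly when $\xb^j$ is outside the span of these
$\xb^i$.
\end{IEEEproof}

\begin{corollary}[Subspace fitting criterion]\label{cor:main}
Let $|I|\leq\spark(A)-r$ and $|I\cap S|\geq k-r+1$, and let $j\in I$. If
$\zeta(j)=0$, then $j\in S$. The converse holds when the nonzero rows of $X$
are in general position.
\end{corollary}
\begin{IEEEproof}
We have $|S\setminus I|\leq r-1$, so $|S\cup I|<\spark(A)$ and
Theorem~\ref{thm:main} applies. A zero row lies in every span. Under general
position, a nonzero row is not in the span of $r-1$ or fewer other rows.
\end{IEEEproof}

This completes the proof of the criterion. Call $I$ \emph{admissible} if it
satisfies the hypotheses of \cite[Theorem IV.1]{KLY}, namely
$$|I|=\min\{k,\spark(A)-r\},\qquad |I\cap S|\geq k-r+1.$$
Corollary~\ref{cor:main} covers every admissible set. The version in
\cite[Theorem 3]{KLYnoise} follows in the same way, since its restricted
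isometry hypothesis makes the columns of $A_{S\cup I}$ independent.

To obtain Theorem~\ref{thm:music}, apply Theorem~\ref{thm:main} to
$I=J\cup\{j\}$, for which $|S\cup I|\leq k+1$. If $j\notin S$, then
$\xb^j=0$ and $j$ fails the test. If $j\in S$, then $|S\setminus I|=r-1$ and
$j$ passes.

It remains to show that nothing is lost by assuming general position.

\begin{proposition}
Suppose that an admissible set exists and that the nonzero rows of $X$ are
not in general position. Then $\zeta(j)\neq0$ for some admissible $I$ and
some $j\in I\cap S$.
\end{proposition}
\begin{IEEEproof}
Choose $M\subset S$ with $|M|=r-1$ and $j\in S\setminus M$ such that $\xb^j$
is in the span of the rows of $X^M$. Enlarge $S\setminus M$ to an admissible
set $I$ by adding indices from outside $S$. There are enough of them, because
at most $\spark(A)-k-1\leq m-k<n-k$ are needed. Then $S\setminus I=M$, and
Theorem~\ref{thm:main} gives $\zeta(j)\neq0$.
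\end{IEEEproof}

Nor can the unrestricted statement be saved by changing the test.

\begin{example}\label{ex}
Let $(r,k,m,n)=(2,3,4,5)$. Let $\ab_1,\dots,\ab_4$ be a basis of
$\mathbb{R}^4$ and put $\ab_5=-(\ab_1+\dots+\ab_4)$, so that $\spark(A)=5$.
The signals
$$X=[\eb_1,~\eb_2+\eb_4],\qquad X'=[\eb_1,~-\eb_1-\eb_3-\eb_5]$$
give the same data $B=[\ab_1,~\ab_2+\ab_4]$, and $I=\{1,2,3\}$ is admissible
for both. The index $2$ is in the support of $X$, but $\zeta(2)\neq0$ because
$\ab_2\notin{\rm span}\{\ab_1,\ab_2+\ab_4,\ab_3\}$. Moreover, the correct
part of $I$ is $\{1,2\}$ for $X$ and $\{1,3\}$ for $X'$, so no function of
$(A,B,I,k)$ returns it for both.
\end{example}

\section{Conclusion}

Once the sensing matrix is cancelled, the subspace fitting test asks only
whether one row of the signal is independent of the missed rows. This
observation proves the subspace fitting criterion and the generalized MUSIC
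criterion, and it identifies general position as the exact condition for the
former. For the greedy step, a chi-squared computation shows that
$(1+\delta)k$ Gaussian measurements suffice whenever $r\gg\log n$, whatever
the ratio $r/k$.

\section*{Appendix A: Proof of Theorem \ref{thm:somp}}

Nothing in Section~\ref{sec:main} depends on this appendix. We use the
Chernoff bounds
\begin{align}
\Prob\{\chi^2_d\leq(1-\eta)d\}&\leq e^{-\eta^2d/4}
&&(0<\eta<1),\label{lower}\\
\Prob\{\chi^2_d\geq x\}&\leq(ex/d)^{d/2}e^{-x/2}
&&(x\geq d).\label{upper}
\end{align}
Rescaling $A$ does not affect the algorithm, so let its entries be
$\mathcal{N}(0,1)$. Fix $\eta\in(0,1)$ with
$\theta:=(1-\eta)^2(1+\delta)>1$.

Following Tropp and Gilbert \cite{TG}, we run the algorithm with its choice
restricted to $S\setminus I_t$. From now on $I_t$, $P_t$ and $W_t$, for
$0\leq t<k-r$, refer to this run, so they depend only on $A_S$. Put
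$s_t=\max_{j\in S}\|P_{W_t}\ab_j\|^2$, and note that indices in $I_t$ have
score zero. Say that step $t$ \emph{fails} if some $j\notin S$ has score at
least $s_t$. If no step fails, the actual run coincides with the restricted
one.

{\em Scores of correct indices.}
Fix any $J\subset S$ with $|J|=t<k-r$. Put $M=S\setminus J$,
$P=P^\perp_{R(A_J)}$ and $W=R(PB)$. By general position $X^M$ has rank $r$.
Let the $r$ columns of $V$ be an orthonormal basis of $R(X^M)$. Then
$W=R(PA_MV)\subset R(P)$, so
$$\sum_{j\in M}\|P_W\ab_j\|^2\geq\|P_WA_MV\|_F^2=\|PA_MV\|_F^2 .$$
The matrix $A_MV$ is standard Gaussian and independent of $P$. Hence
$\dim W=r$ almost surely, and the right side is distributed as
$\chi^2_{r(m-t)}$. The sum has $k-t$ terms, and $(m-t)/(k-t)\geq m/k$.
By \eqref{lower} and a union bound over $J$,
\begin{equation}\label{signal}
s_t\geq s:=(1-\eta)\frac{rm}{k}\quad\text{for all }t,
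\end{equation}
except with probability at most $2^ke^{-\eta^2r(m-k)/4}$. This tends to
zero, because $r(m-k)/k\to\infty$ in both cases.

We now condition on an $A_S$ that satisfies \eqref{signal}. The score of
each $j\notin S$ at each step is then distributed as $\chi^2_r$. We take the
easier case first.

{\bf (Case 2)} Here $s\geq\theta r$. By \eqref{upper} and a union bound over
$j$ and $t$, some step fails with probability at most
$n^2(\theta e^{1-\theta})^{r/2}$. This tends to zero, since
$\theta e^{1-\theta}<1$ and $r/\log n\to\infty$.

{\bf (Case 1)} A union bound over all steps would lose up to a factor of two
in $m$. Like Fletcher and Rangan \cite{FR}, we avoid this loss by using the
fact that the $P_t$ are nested. Two standard results are needed.
\begin{itemize}
\item For a standard Gaussian $m\times k$ matrix and $u>0$, we have
$\Prob\{\sigma_{\min}\leq\sqrt m-\sqrt k-u\}\leq e^{-u^2/2}$
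\cite[Theorem II.13]{DS}.
\item If $Z_1,\dots,Z_N$ are the partial sums of independent symmetric random
vectors, then
$\Prob\{\max_i\|Z_i\|\geq x\}\leq2\,\Prob\{\|Z_N\|\geq x\}$
(L\'evy's inequality \cite[Proposition 2.3]{LT}).
\end{itemize}
Since $k/m\to0$, we may assume that $\sigma^2_{\min}(A_S)\geq m/4$. Also
$k=o(n)$, so $\log(n-k)\sim\log n$.

Let $K=5\log n$. By \eqref{upper}, the probability that some step with
$s_t>K$ fails is at most $n^2\,\Prob\{\chi^2_r\geq K\}\to0$. For the other
steps, cut $[0,k)$ into half-open intervals of length at most
$L=\eta m/(4K)$. We need at most $1+k/L=O(1)$ of them. Fix an interval that
contains a step with $s_t\leq K$, and let $\tau$ be its first such step.
Below, $t\geq\tau$ ranges over the steps in this interval.

Let the columns of $U$ be an orthonormal basis of $W_\tau$, so that
$P_\tau U=U$ and $W_t=R(P_tU)$. Put $J=I_t\setminus I_\tau$. Then
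$P_\tau-P_t$ is the projection onto $R(P_\tau A_J)$. For every $\zb$ there is
a $\wb$ with $P_\tau A_J\zb=A_J\zb-A_{I_\tau}\wb$, so
$\|P_\tau A_J\zb\|^2\geq(m/4)\|\zb\|^2$. Therefore
$$\|(P_\tau-P_t)U\|_F^2\leq\frac4m\|A_J^*U\|_F^2
\leq\frac{4(t-\tau)s_\tau}{m}\leq\eta .$$
It follows that all eigenvalues of $U^*P_tU$ are at least $1-\eta$. For a
wrong column $\gb=\ab_j$, $j\notin S$, this gives
\begin{align*}
\|P_{W_t}\gb\|^2&=\gb^*P_tU(U^*P_tU)^{-1}U^*P_t\gb\\
&\leq\|U^*P_t\gb\|^2/(1-\eta).
\end{align*}
Because the $P_t$ are nested, the vectors $U^*P_t\gb$, listed by decreasing
$t$, are partial sums of independent centered Gaussian vectors. The last sum
is $U^*\gb$, which is standard Gaussian in $\mathbb{R}^r$. By L\'evy's
inequality, the score of $\gb$ reaches $s$ at one of these steps with
probability at most
$$2\,\Prob\{\chi^2_r\geq(1-\eta)s\}\leq(n-k)^{-\theta+o(1)},$$
where we used $(1-\eta)s\geq2\theta\log(n-k)$ and \eqref{upper}. As
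$\theta>1$, a union bound over the $n-k$ wrong columns and the $O(1)$
intervals finishes the proof.\hfill$\blacksquare$

\end{document}
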